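# On the Significance of a Further Dimension Reduction Component in High Dimension: Exact Power and Principal Hessian Directions

Claude

*Autonomous unpublished manuscript*

Principal Hessian directions (pHd) come with a test of whether, after $k$ components have been found, a further one is real. We study the best possible power for this problem when $n/p\to\alpha\in(0,\infty)$, so that the first $k$ directions cannot be estimated consistently. The regressors are standard normal, and the response is sliced, with smooth class probabilities bounded away from 0. The links are specified and the directions are unknown. We assume that the further components are invisible to first moments, and that a $k\times k$ equation attached to the null model has only one solution. If an estimate based on a fixed fraction, less than one, of the sample is correlated with the further directions, a consistent test exists. If no estimate based on the whole sample is, the best power converges to that of a normal shift of size $\sigma$, where $\sigma^2=-\frac12\log\det(I-\alpha A)$, read as infinite when $\alpha\|A\|\ge1$. Here $A$ is the second moment of a locally averaged Hessian. A test built from a weighted pHd matrix comes arbitrarily close to this power in polynomial time.

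KEY WORDS: Contiguity; Likelihood ratio; Multi-index model; Stein's lemma; Structural dimension.

## 1. INTRODUCTION

Any method for choosing projections will return some direction, whether or not there is structure to be seen. For this reason Li (1991, 1992) attached significance tests to his methods for the model

$$y=g(\beta_1'\mathbf x,\ldots,\beta_K'\mathbf x,\varepsilon).\tag{1.1}$$

The pHd test takes $k$ components as real and uses the remaining eigenvalues of a weighted covariance matrix to decide whether there are more; see also Cook (1998). Its theory fixes the dimension $p$ and lets the sample size $n$ grow.

When $n$ and $p$ are comparable, the first $k$ directions are a nuisance parameter of dimension about $kp$, of which the data reveal only a part. Can a further component then be certified before its direction can be estimated? What is the best power? Do second moments still contain all the evidence? This article answers these questions under Conditions (C1)–(C3) of Section 2.

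Limits of likelihood ratios in this regime are known for spiked matrices tested against pure noise (Onatski, Moreira, and Hallin 2013; El Alaoui, Krzakala, and Jordan 2020; Johnstone and Onatski 2020; Banerjee and Ma 2022). For single-index models, Lin, Zhao, and Liu (2018) found the order of the detection boundary against independence. Thresholds for estimating directions were obtained by Barbier et al. (2019), Mondelli and Montanari (2019), and Troiani et al. (2024).

Less is known when the null hypothesis itself contains hidden structure. Damian, Lee, and Bruna (2025) considered the test for further components with the first directions revealed, and bounded the exponent of $p$ needed by low-degree polynomials. Skeja et al. (2026) found sharp thresholds for counting planted communities, also for low-degree polynomials. Our bound applies to all tests, leaves the first directions unknown, and gives the limiting power. We know of no earlier result of this kind for (1.1) with partially estimable null directions.

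Section 2 formulates the problem. Section 3 gives the best possible power, and Section 4 gives a pHd test that approaches it. Section 5 contains an example, and Section 6 discusses limitations. The shorter proofs are in Appendix A, and the proofs of Theorems 4.1 and 3.1 are in Appendix B.

*Remark 1.1.* Several tools are borrowed. Matching a second moment with cycle statistics goes back to Robinson and Wormald; see Janson (1995). Restricting that moment to typical pairs of posterior draws is an idea of Coja-Oghlan et al. (2018). The iteration in Section 4 is approximate message passing (Rangan 2011), and we condition on it as Bolthausen (2014) does. Leave-one-out arguments and weak side information are standard in this area (Talagrand 2011; Barbier et al. 2019).

The new difficulty is the denominator of the likelihood ratio. It is an integral of dimension about $kp$, and the null law need not be contiguous to pure noise. We never evaluate this integral. We only follow how it changes when finitely many coordinates of $\mathbf x$ are deleted, and show that this change cancels the interaction between the old and the new directions.

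## 2. THE TESTING PROBLEM AND THE LOCAL AVERAGE HESSIAN

### 2.1 The Hypotheses

Let $\mathbf x\sim N(0,I_p)$, and let $y$ take finitely many values, as it does after slicing. Fix $k\ge0$, $m\ge1$, and $K=k+m$. Let $B=(B_1,B_2)$ be a $p\times K$ matrix with orthonormal columns, and put

$$s=B_1'\mathbf x\in R^k,\qquad w=B_2'\mathbf x\in R^m,\qquad z=(s,w).$$

Under the alternative, $y$ has conditional probabilities $f(y|s,w)$. Under the null they are $f_0(y|s)=E_wf(y|s,w)$. Thus the plot of $y$ against $s$ has the same distribution under both. We assume the following.

**(C1)** $f$ is bounded away from 0 and has bounded continuous derivatives in $z$ up to order three.

**(C2)** $E_w\{w\,f(y|s,w)\}=0$ for all $y$ and $s$; that is, $E(w|y,s)=0$.

Condition (C1) holds when we slice a response of the form $g(z)+\varepsilon$, with normal error and with $g$ and its first three derivatives bounded and continuous. Condition (C2) describes the situation for which pHd was designed. It holds whenever $f$ is even in $w$.

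The data $\mathcal D$ consist of $n$ iid cases, with $n\times p$ design matrix $X$. All limits are taken as $n/p\to\alpha\in(0,\infty)$. We give $B$ the uniform distribution and write $\Lambda$ for the resulting likelihood ratio of the alternative to the null. Because $\Lambda$ is rotation invariant, its distribution is the same for every fixed $B$. Hence the test based on $\Lambda$ maximizes the smallest power over $B$ among tests that keep their level for all $B_1$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Symmetric matrices are ordered in the positive semidefinite sense.

### 2.2 The First $k$ Components

Partial knowledge of the directions is described by a low-dimensional model. For a $K\times K$ matrix $0\le\Gamma\le I$, the *$\Gamma$-model* is

$$\omega\sim N(0,\Gamma),\qquad z=\omega+(I-\Gamma)^{1/2}\xi,\qquad y\sim f(\cdot|z),$$

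where $\xi$ is an independent standard normal vector. Here $\omega$ plays the role of an estimated index. Define

$$f^\Gamma(y|\omega)=E_\xi f\{y|\omega+(I-\Gamma)^{1/2}\xi\},\qquad g_\Gamma=\nabla_\omega\log f^\Gamma,$$

$$J(\Gamma)=E\,g_\Gamma g_\Gamma',\qquad \Psi(\Gamma)=I-\{I+\alpha J(\Gamma)\}^{-1}.$$

The same definitions with $f_0$ and a $k\times k$ matrix $q$ give $f_0^q$, $g_q$, $J_0(q)$, and $\Psi_0(q)$. Our last condition concerns only the null model.

**(C3)** The equation $q=\Psi_0(q)$ has exactly one solution with $0\le q\le I$.

From now on $q$ is this solution and $g=g_q$. Put

$$T_0(y,\omega)=(I-q)^{1/2}\,\nabla g(y,\omega)\,(I-q)^{1/2}.$$

**Lemma 2.1.** Assume (C1) and (C2).

(a) The maps $\Psi$ and $\Psi_0$ are continuous and increasing. Each has exactly one fixed point if $\alpha$ is small enough.

(b) $\Psi(r\oplus0)=\Psi_0(r)\oplus0$ for every $k\times k$ matrix $0\le r\le I$.

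(c) Under (C3), $\alpha\|E(T_0\otimes T_0)\|\le1$.

### 2.3 The Local Average Hessian

In the $(q\oplus0)$-model we regard $\omega$ as a vector in $R^k$. Stein's lemma gives

$$T(y,\omega):=E(ww'-I\mid y,\omega)=\frac{E_{\xi,w}\nabla_w^2f\{y|\omega+(I-q)^{1/2}\xi,\,w\}}{f_0^q(y|\omega)}.\tag{2.1}$$

This is the average Hessian of Li (1992) for the indicator of a slice, computed at a given value of the estimated index and divided by the slice probability. Define

$$A=E(T\otimes T),\qquad \sigma_d^2=\sum_{j=1}^d\frac{\alpha^j\operatorname{tr}A^j}{2j},\qquad \sigma^2=\lim_{d\to\infty}\sigma_d^2.$$

The terms are nonnegative, because $\operatorname{tr}A^j=E\{\operatorname{tr}(T_1\cdots T_j)\}^2$ for independent copies $T_i$ of $T$. Thus

$$\sigma^2=-\tfrac12\log\det(I-\alpha A)\quad\text{if }\alpha\|A\|<1,\qquad \sigma^2=\infty\quad\text{otherwise}.\tag{2.2}$$

## 3. THE BEST POSSIBLE POWER

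Let $e_n$ be the supremum of $E|v'B_2|^2$, under the alternative, over all unit vectors $v$ computed from $n$ cases. We say that the further directions cannot be estimated if

$$e_n\to0.\tag{3.1}$$

**Theorem 3.1.** Assume (C1)–(C3) and (3.1). If $\sigma<\infty$, then $\log\Lambda$ converges in distribution to $N(-\sigma^2/2,\sigma^2)$ under the null and to $N(\sigma^2/2,\sigma^2)$ under the alternative. For $\sigma$ finite or infinite, the best power at level $\epsilon\in(0,1)$ converges to

$$\Phi\{\Phi^{-1}(\epsilon)+\sigma\},\tag{3.2}$$

where $\Phi$ is the standard normal distribution function.

**Theorem 3.2.** Assume (C1)–(C3). If $\liminf e_{\lfloor(1-\delta)n\rfloor}>0$ for some $\delta>0$, then there is a test whose two error probabilities tend to 0.

The first theorem thus holds throughout the range in which the further directions cannot be estimated. By the second, the testing problem is trivial slightly beyond that range. Condition (3.1) can be checked by a calculation in $K$ dimensions.

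**Corollary 3.1.** Assume (C1) and (C2). If $\Psi$ has exactly one fixed point, then (C3) and (3.1) hold. In particular, for every such $f$, Theorem 3.1 applies with $\sigma<\infty$ for all sufficiently small $\alpha$.

*Remark 3.1.* A test of "$k$ components" that is valid for an unknown link or an unknown covariance is valid for our null. Under the conditions of Theorem 3.1, (3.2) therefore bounds its worst-case power too, whatever projection index it uses.

*Remark 3.2.* The unknown null directions enter (2.2) only through the conditioning on $\omega$ in (2.1). Conditioning on the true index $s$ would make every term of the series at least as large, by Jensen's inequality. The boundary $\alpha\|A\|=1$ is a stability condition of the kind found for message passing by Troiani et al. (2024).

## 4. A TEST BASED ON PRINCIPAL HESSIAN DIRECTIONS

In his analysis of the ozone data, Li (1992, Example 8.4) fitted a first component and applied pHd to what was left. The following test has the same plan. It uses two integers, $t_*$ and $d$.

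1. *Fit the null model.* Put $q_0=0$ and $q_{t+1}=\Psi_0(q_t)$. Start from the $p\times k$ matrix $b^0=0$ and the $n\times k$ matrix $\omega^0=0$. For $t=0,\ldots,t_*$, let $G^t$ have rows $g_i^t=g_{q_t}(y_i,\omega_i^t)$, and compute
$$b^{t+1}=\{X'G^t/p+\alpha b^tJ_0(q_t)\}(I-q_{t+1}),\qquad \omega^{t+1}=Xb^{t+1}-G^t(I-q_{t+1}).\tag{4.1}$$
To avoid collinearity, perturb each entry of $G^t$ by an independent $N(0,1/\log^2p)$ variable before it is used.

2. *Remove what the fit has used.* Let $V$ be the span of the columns of $b^1,\ldots,b^{t_*+1}$. Let $V_\perp$ be an orthonormal basis of its complement, and $U$ an orthonormal basis of the span of the columns of $G^0,\ldots,G^{t_*}$. Put $X^*=XV_\perp+U\Xi$, where $\Xi$ has independent standard normal entries. Denote the rows by $\mathbf x_i^*$.

3. *Form the weighted pHd matrix* $\sum_iH_i$, where
$$H_i=p^{-1}\,T(y_i,\omega_i^{t_*})\otimes(\mathbf x_i^*\mathbf x_i^{*\prime}-I).$$

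4. *Take traces of its powers, omitting repeated cases.* Let $M_j=\sum\operatorname{tr}(H_{i_1}\cdots H_{i_j})$, summed over distinct $i_1,\ldots,i_j$. Reject for large values of
$$S_d=\sum_{j=1}^d\frac{M_j-\alpha^j\operatorname{tr}\{E(T\otimes T_0)\}^j}{2j}.$$

For fixed $d$ the work is polynomial in $p$ and $t_*$. By Lemma 2.1 and (C3), $q_t\to q$. The behavior of Step 1 follows from known results.

**Lemma 4.1.** Assume (C1) and (C2), and fix $t$. Under either hypothesis, with or without the perturbation, $b^{t\prime}b^t\to q_t$, $B_1'b^t\to q_t$, and $B_2'b^t\to0$ in probability. The empirical distribution of $(y_i,z_i,\omega_i^t)$ converges in probability, together with its second moments, to that of the $(q_t\oplus0)$-model with the true link.

**Theorem 4.1.** Assume (C1)–(C3), and fix $d$. If $t_*\to\infty$ slowly enough, then $S_d$ converges in distribution to $N(0,\sigma_d^2)$ under the null and to $N(\sigma_d^2,\sigma_d^2)$ under the alternative.

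Theorem 4.1 does not require (3.1). By taking $d$ large we come arbitrarily close to the power (3.2), which is 1 when $\alpha\|A\|\ge1$.

## 5. AN EXAMPLE

Let $k=m=1$, $y=\pm1$, and

$$f(y|s,w)=\tfrac12(1+\eta\,y\sin s\cos w),\qquad 0<\eta\le\tfrac12.$$

Here $E(\mathbf x\mathbf x'|y)=I$, so the ordinary pHd matrix vanishes for every transformation of $y$. With $\kappa=\eta e^{-1+q/2}$ we have $f_0^q=\frac12(1+\kappa y\sin\omega)$, and

$$J_0(q)=E\frac{\kappa^2\cos^2\omega}{1-\kappa^2\sin^2\omega},\qquad T=-\frac{\kappa y\sin\omega}{1+\kappa y\sin\omega},\qquad A=E\frac{\kappa^2\sin^2\omega}{1-\kappa^2\sin^2\omega}.$$

The equation in (C3) is $q/(1-q)=\alpha J_0(q)$. Since $\kappa<.31$ and $J_0\ge\kappa^2/2$, differentiation gives

$$J_0'=E(\nabla g_q)^2\le\frac{\kappa^2(\frac12+\kappa^2)}{(1-\kappa)^3}<4J_0.$$

The logarithmic derivative of $q/(1-q)$ is at least 4. Hence (C3) holds for every $\alpha$, and the solution is positive. Thus $A>0$, and the test of Section 4 has power above its level for every $\alpha>0$. The power comes entirely from the partial knowledge of the first direction, since $A$ would be 0 at $q=0$.

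## 6. CONCLUSIONS

Under (C1)–(C3), as long as the further directions cannot be estimated, suitably weighted second moments contain asymptotically all the evidence for their existence. The right weight is the average Hessian at the estimated value of the earlier components.

There are three main limitations. First, the test of Section 4 uses the links and the covariance of $\mathbf x$; we have not shown that its power can be attained without them. Second, (C3) excludes null models with several fixed points. This includes null components that are themselves symmetric, once they become estimable. Third, the test in Theorem 3.2 involves a high-dimensional integral, and we do not claim that it can be computed efficiently.

## APPENDIX A: PROOFS OF THE LEMMAS, THEOREM 3.2, AND COROLLARY 3.1

The letter $C$ denotes constants that do not depend on $p$. By (C1), $g_\Gamma$ and $T$ are bounded and Lipschitz, uniformly in $\Gamma$. Stein's lemma and differentiation of $\sum_yf^\Gamma=1$ give

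$$g_\Gamma=E(\nabla\log f\mid y,\omega),\quad E(z|y,\omega)=\omega+(I-\Gamma)g_\Gamma,\quad E(g_\Gamma|\omega)=0,\quad E\nabla g_\Gamma=-J(\Gamma).\tag{A.1}$$

We often use the fact that the true $B$ and independent posterior draws are exchangeable given the data. Nothing below changes if the dimension is $p-O(1)$ while the divisor in (4.1) remains $p$.

### A.1 Proof of Lemma 2.1

Continuity is clear. For $\Gamma_1\le\Gamma_2$, obtain $\omega_2$ by adding an independent normal vector to $\omega_1$. Then $g_{\Gamma_1}=E(g_{\Gamma_2}|y,\omega_1)$, so

$$J(\Gamma_2)-J(\Gamma_1)=E\operatorname{cov}(g_{\Gamma_2}|y,\omega_1)\ge0.\tag{A.2}$$

Hence $\Psi$ is increasing, and iteration from 0 and from $I$ gives its least and greatest fixed points. Since $g_{\Gamma_2}$ is Lipschitz, (A.2) gives

$$\operatorname{tr}\{\Psi(\Gamma_2)-\Psi(\Gamma_1)\}\le C\alpha\operatorname{tr}(\Gamma_2-\Gamma_1).$$

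The two fixed points therefore coincide for small $\alpha$. The same argument applies to $\Psi_0$. This proves (a). Part (b) holds because, by (C2), the last $m$ coordinates of $g_{r\oplus0}$ vanish almost surely.

For (c), apply (A.2) to $q$ and $q+\Delta$, with $\omega_2=\omega+\Delta^{1/2}\xi$. Given $(y,\omega)$, Stein's lemma yields

$$\operatorname{cov}(g_{q+\Delta},\xi)=\nabla g\,\Delta^{1/2},\qquad \operatorname{cov}(\xi)=I+\Delta^{1/2}\nabla g\,\Delta^{1/2}.$$

Regressing $g_{q+\Delta}$ on $\xi$ gives

$$J_0(q+\Delta)-J_0(q)\ge(1+C\|\Delta\|)^{-1}E(\nabla g\,\Delta\,\nabla g).$$

Put $Y_t=(I-q)^{-1/2}\{\Psi_0^t(I)-q\}(I-q)^{-1/2}$ and $\mathcal K(Y)=\alpha E(T_0YT_0)$. Since $I+\alpha J_0(q)=(I-q)^{-1}$, we obtain

$$Y_{t+1}\ge(1+C\|Y_t\|)^{-2}\mathcal K(Y_t).$$

Now $Y_0=I$, and $Y_t\to0$ by (C3). Hence $\|\mathcal K^t(I)\|\le e^{o(t)}$. The map $\mathcal K^t$ is completely positive, so its norm is attained at $I$. The spectral radius of $\mathcal K$, which is $\alpha\|E(T_0\otimes T_0)\|$, is thus at most 1.

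### A.2 Proof of Lemma 4.1

We use the following case of the state evolution theorem of Javanmard and Montanari (2013). Let $W$ be an $n\times(p-K)$ standard normal matrix. Let $\zeta_i$ be iid vectors with all moments finite, independent of $W$. Let $\phi_t$ be bounded Lipschitz functions and $D_t$ fixed symmetric matrices. Starting from $u^0=0$ and $\beta^0=0$, let $G^t$ have rows $\phi_t(u_i^t,\zeta_i)$, and put

$$\beta^{t+1}=\{W'G^t/p-\alpha\beta^tE(\nabla_u\phi_t)'\}D_{t+1},\qquad u^{t+1}=W\beta^{t+1}-G^tD_{t+1}.$$

Then the empirical distribution of $(u_i^t,\zeta_i)$ converges, with its second moments, to that of $(u,\zeta)$, where $u\sim N(0,\Sigma_t)$ is independent of $\zeta$. Moreover,

$$\beta^{t+1\prime}\beta^{t+1}\to\Sigma_{t+1}=\alpha D_{t+1}E(\phi_t\phi_t')D_{t+1}.$$

The expectations refer to these limits.

Take $W=XB_\perp$, where $B_\perp$ completes $B$ to an orthogonal matrix. Take $\zeta_i=(y_i,z_i)$, $\beta^t=B_\perp'b^t$, and $D_t=I-q_t$. By induction and the Lipschitz property, $B'b^t$ may be replaced by its limit, so that $\phi_t=g_{q_t}(y,q_ts+u)$ and $\Sigma_t=q_t-q_t^2$. By (A.1) and (C2), $E(s\phi_t')=(I-q_t)J_0(q_t)$ and $E(w\phi_t')=0$. Substitution in (4.1) gives the assertions at $t+1$. The perturbation changes $G^t$ and $\omega^t$ by $o_p(\sqrt n)$, and $b^t$ by $o_p(1)$.

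### A.3 The Posterior Distribution

We allow side information $O=\sqrt\lambda B+\Xi$, where $\Xi$ is an independent standard normal matrix. Write $\langle\cdot\rangle$ for the posterior mean given $(\mathcal D,O)$. Put $\bar B=\langle B\rangle$ and $\hat\Gamma=\bar B'\bar B$, and let $\Sigma$ be the posterior covariance of the entries of $B$. For posterior draws $B^a$, put $z_i^a=B^{a\prime}\mathbf x_i$. Lemmas A.1 and A.2 need only (C1), and apply equally to $(f_0,B_1,\Psi_0)$.

**Lemma A.1.** Suppose $E\|\Sigma\|\to0$, and let $\phi$ be bounded and continuous. Jointly with $\hat\Gamma$, the vectors

$$(y_i,z_i,z_i^1,\ldots,z_i^r,\langle\phi(y_i,z_i)\rangle),\qquad i=1,2,$$

are asymptotically distributed as two independent copies of $(y,z,z^1,\ldots,z^r,E(\phi|y,\omega))$ in the $\hat\Gamma$-model, with the $z$'s iid given $(y,\omega)$. The predictive probabilities for a new case are asymptotically distributed as $f^{\hat\Gamma}(\cdot|\omega)$. If $\hat\Gamma$ has a constant limit, then averages over $i$ of continuous functions of these vectors, of at most linear growth, converge in probability to their expectations in the limiting model.

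*Proof.* Delete cases 1 and 2. By (C1) this multiplies the posterior density by a factor bounded above and below. Hence the deleted posterior has covariance of norm $o_p(1)$ and mean $\bar B+o_p(1)$. Its covariance has trace at most $K$, so any two of its draws satisfy $B^{a\prime}B^b=\hat\Gamma+o_p(1)$. The true $B$ is one such draw.

The vectors $\mathbf x_1,\mathbf x_2$ are independent of these draws. Their projections on finitely many draws are therefore normal, with covariance asymptotically that of the variables $\omega+(I-\hat\Gamma)^{1/2}\xi^a$.

A full posterior mean is a ratio of deleted posterior means, with denominator in $[1/C,1]$. Approximating continuous functions of these means uniformly by polynomials reduces every expectation to one involving finitely many draws. This proves the first two assertions. The last follows by computing a mean and a variance. Linear growth is harmless because each $z_i^a$ is standard normal. ∎

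**Lemma A.2.** If $\lambda_0\to\infty$ and $\lambda_0=o(p)$, there is $\lambda\in[\lambda_0,2\lambda_0]$ for which $E\|\Sigma\|\to0$ and $\hat\Gamma-\Psi(\hat\Gamma)\to0$ in probability.

*Proof.* For a normal channel, $(d/d\lambda)E\operatorname{tr}\Sigma=-E|\Sigma|^2$ (Payaró and Palomar 2009). Since $\operatorname{tr}\Sigma\le K$, some $\lambda$ in the interval has $E|\Sigma|^2\le K/\lambda_0$.

Let $\mathcal H(B)=\sum_i\log f(y_i|B'\mathbf x_i)+\sqrt\lambda\operatorname{tr}(O'B)$. The uniform distribution is invariant under rotation in the coordinate plane $(a,b)$. Differentiate the integral of $B_{bj}e^{\mathcal H}$ along this rotation and sum over $b$. The result is

$$(p-1)\bar B=\langle\nabla\mathcal H-B(\nabla\mathcal H)'B\rangle.$$

Write $\gamma_i=\nabla\log f(y_i|z_i)$. At the true $B$, the terms of $\sum_i\gamma_iz_i'$ are iid with mean 0. The terms involving $O$ are $o(p)$ in mean. Multiplying by $\bar B'$ therefore gives

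$$\hat\Gamma=p^{-1}\sum_i\langle z_i\rangle\langle\gamma_i\rangle'+o(1)\quad\text{in mean}.$$

Multiply by a continuous function $\psi(\hat\Gamma)$ and take expectations. We may then replace $\langle z_i\rangle$ by $z_i$. Lemma A.1 and (A.1) give

$$E\,\psi(\hat\Gamma)\{\hat\Gamma-\alpha(I-\hat\Gamma)J(\hat\Gamma)\}\to0.$$

Take for $\psi$ each entry of the matrix in braces. This matrix equals $\{\hat\Gamma-\Psi(\hat\Gamma)\}\{I+\alpha J(\hat\Gamma)\}$, and the lemma follows. ∎

From now on, $\gamma=\nabla\log f_0(y|s)$ and $\bar g_i=E\{\gamma(y_i,s_i)|\mathcal D\}$.

**Lemma A.3.** Assume (C1)–(C3). Consider the null, or the alternative with (3.1), without side information. Then $E\|\Sigma\|\to0$, and $\hat\Gamma$ tends in probability to $q$ or $q\oplus0$, respectively. For the unperturbed iteration,

$$\lim_{t\to\infty}\limsup_{p\to\infty}E\Big\{|\bar B_1-b^t|^2+n^{-1}\sum_i|\bar g_i-g_i^t|^2\Big\}=0.\tag{A.3}$$

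*Proof.* First add side information as in Lemma A.2. Given $B$, the density of $O$ relative to pure noise has second moment $e^{K\lambda}$. By the Cauchy–Schwarz inequality, any unit vector $v(\mathcal D,O)$ satisfies $E|v'B_2|^2\le(e^{K\lambda}e_n)^{1/2}$. Under (3.1), we thus have $\bar B_2\to0$ if $\lambda_0$ grows slowly. Lemma 2.1(b) and (C3) then identify the limit of $\hat\Gamma$, with side information, in both cases.

By Lemma 4.1, $E|\bar B_1-b^t|^2\to\operatorname{tr}(q-q_t)$. Uniform integrability follows from $|b^t|\le C\|X\|/\sqrt p$. Since $b^t$ depends only on $\mathcal D$ and $t$ is arbitrary, the posterior means with and without $O$ differ by $o(1)$ in mean square. The assertions about $\Sigma$, $\hat\Gamma$, and $\bar B_1$ therefore hold without $O$.

Finally, $E|\bar g_i-g_i^t|^2=E|\gamma-g_i^t|^2-E|\gamma-\bar g_i|^2$. By Lemmas 4.1 and A.1, this tends to $\operatorname{tr}\{J_0(q)-J_0(q_t)\}$. ∎

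### A.4 Deleting Directions

**Lemma A.4.** Let $F$ have orthonormal columns. Run (4.1) on $X$ and on $X^\circ=X(I-FF')$, with the same responses and perturbations. Suppose $\|X\|\le C\sqrt p$, and that in one of the runs $|F'X'G^t|\le L\sqrt p$ for all $t\le t_*$. Then, for a constant $C'$ depending on $t_*$, the other run satisfies this bound with $C'L$ in place of $L$. The runs differ by at most $C'L$ in $G^t$ and $\omega^t$, and by at most $C'L/\sqrt p$ in $b^{t+1}$. For $F=B_2$, the supposition holds with $L=O_p(1)$.

*Proof.* In the second run $F'b^t=0$. That run is therefore (4.1) for $X$, with an extra term $-FF'X'G^t/p$ inside the braces. The values of $F'X'G^t$ in the two runs differ by at most $\|X\|$ times the difference of the $G^t$. The bounds follow by induction from the Lipschitz property.

For $F=B_2$, condition on $B$, $X^\circ$, the responses, and the perturbations. The $w_i$ are then independent with bounded variance, and have mean 0 by (C2). Hence $|\sum_iw_ig_i^{t\prime}|=O_p(\sqrt p)$ in the second run. ∎

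### A.5 Proof of Theorem 3.2

Let $h(\Gamma)$ be the conditional entropy of $y$ given $\omega$ in the $\Gamma$-model, and let $h_0=h(q\oplus0)$. By Lemma 2.1, $q\oplus0$ is the least fixed point of $\Psi$. We claim that every other fixed point $\Gamma$ has $h(\Gamma)<h_0$.

Put $\Delta=\Gamma-(q\oplus0)\ge0$. Jensen's inequality gives $h(\Gamma)\le h_0$. Equality would make $f^\Gamma(y|\cdot)$, on the range of $\Gamma$, constant along every $v$ in the range of $\Delta$. Then $J(\Gamma)v=0$, so $\Gamma v=0$ and $\Delta v=0$. This forces $\Delta=0$ and proves the claim.

We may decrease $\delta$, since $e_n$ increases with $n$. Let $n_0=\lfloor(1-\delta)n\rfloor$. Let $\mathcal S$ be the log predictive probability of the last $n-n_0$ responses, given the rest of the data, computed under the alternative. Its law does not depend on $B$, and changing one case changes it by at most $C$. The Efron–Stein inequality gives $\operatorname{var}\mathcal S=O(n)$ under both hypotheses.

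Under the null, $E\mathcal S$ can only increase if we use the correct predictive probabilities and base each of them on $n$ other cases. Lemmas A.1 and A.3 give

$$E\mathcal S\le-(n-n_0)\{h_0+o(1)\}.$$

Under the alternative, apply Lemma A.2 to the first $n_0$ cases. Conditioning on $O$ lowers the joint entropy of the remaining responses by at most $K\lambda/2=o(n)$. Subadditivity of entropy and Lemma A.1 give

$$E\mathcal S\ge-(n-n_0)\{Eh(\hat\Gamma)+o(1)\}.$$

Here $|\hat\Gamma-\Psi(\hat\Gamma)|\le C\delta+o_p(1)$. Also $E|\bar B_2|^2\ge e_{n_0}-o(1)$, which stays bounded away from 0 as $\delta$ decreases. By the claim and compactness, $\limsup Eh(\hat\Gamma)<h_0$ for small $\delta$. The two means of $\mathcal S$ then differ by order $n$, and a cutoff between them gives the test.

### A.6 Proof of Corollary 3.1

Lemma 2.1(b) gives (C3) and shows that the fixed point is $q\oplus0$. By Lemma A.2, $\bar B_2\to0$ and $E\|\Sigma\|\to0$, even with side information. This implies (3.1). The last assertion follows from Lemma 2.1(a) and the boundedness of $T$.

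## APPENDIX B: PROOFS OF THEOREMS 4.1 AND 3.1

### B.1 Proof of Theorem 4.1

We treat the null as a model with $K$ directions whose link ignores $w$. Fix $t_*$ at first. Write $\approx$ for an error that vanishes in probability as $p\to\infty$ and then $t_*\to\infty$. A diagonal argument gives the final statement.

*The form of $X^*$.* Let $\Pi_V$ be the projection on $V$. The run on $X^\circ=X(I-B_2B_2')$ is a run on null data of dimension $p-m$. Lemma A.3 shows that its space $V^\circ$ satisfies $\Pi_{V^\circ}B_1\approx b^{t_*}$.

After projection away from the preceding iterates, each $b^t$ has singular values at least $1/(C\log p)$ with probability tending to 1. This is due to the perturbation, since $|X|^2/p^2\to\alpha$ and $\|X\|^2=O_p(p)$. The matrix of all the $b^t$ therefore has smallest singular value at least $(\log p)^{-C}$. Lemma A.4 now gives $\|\Pi_V-\Pi_{V^\circ}\|\to0$. Hence $\Pi_VB\approx(b^{t_*},0)$.

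Put $B^+=(I-\Pi_V)B\{B'(I-\Pi_V)B\}^{-1/2}$. Condition on $B$, $XB$, the responses, the perturbations, and all products of $X$ computed in Step 1. Each product is linear in $X$ given the earlier ones. Hence $(I-UU')X$, restricted to the complement of $V$ and $B$, is still standard normal on the corresponding subspaces. By (4.1), $U'XV_\perp=0$, and the term $U\Xi$ fills in the missing part.

After a rotation, which does not change $M_j$, we thus have

$$X^*=(\tilde Z,W).$$

Here $W$ is standard normal and independent of $\tilde Z$ and of the weights $T_i=T(y_i,\omega_i^{t_*})$, and $|\tilde Z-XB^+|=O_p(1)$.

By (A.3) and Lemma A.4, $n^{-1/2}|G^{t_*}-G^{t_*-1}|\approx0$. So (4.1) shows that, in mean square over $i$,

$$\tilde z_i\approx\big((I-q)^{-1/2}\{s_i-\omega_i-(I-q)g(y_i,\omega_i)\},\ w_i\big),\qquad \omega_i=\omega_i^{t_*}.$$

In the limiting model, the first block has conditional mean 0 and covariance $I+T_0$ given $(y,\omega)$. It is conditionally uncorrelated with $w$, by (C2). Lemma 4.1 gives $\max_i|\tilde z_i|^2/p\approx0$ and

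$$N:=p^{-1}\sum_iT_i\otimes(\tilde z_i\tilde z_i'-I)\approx\alpha E(T\otimes T_0)\oplus\alpha A\tag{B.1}$$

under the alternative. Under the null, the second block is 0.

*The traces.* Condition on $\tilde Z$ and the weights. With $a_{j+1}=a_1$,

$$M_j=p^{-j}\sum_{\text{distinct }i}\operatorname{tr}(T_{i_1}\cdots T_{i_j})\sum_{a_1,\ldots,a_j}\prod_{l=1}^j(x^*_{i_la_l}x^*_{i_la_{l+1}}-\delta_{a_la_{l+1}}).$$

Classify the terms by the number $r$ of positions $l$ for which $a_l$ is a column of $W$.

For $r=0$ the sum is $\approx\operatorname{tr}N^j$. The omitted terms with repeated cases total $O_p\{\max_i(1+|\tilde z_i|^2)/p\}$.

For $0<r<j$, some number $v\ge r+1$ of the cases carry an entry of $W$. Summing over each other case gives a factor $O(p)$. What remains is a sum of centered products of Hermite polynomials, each arising from a bounded number of index choices. Its variance is

$$O(p^{-2j}p^{2(j-v)}p^{v}p^{r})=O(1/p).$$

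For $r=j$ the sum lies in the Wiener chaos of order $2j$. When $j=1$, the ordinary central limit theorem applies, with variance $\approx2\alpha\operatorname{tr}A$. When $j\ge2$, terms with repeated columns have total variance $O(1/p)$. Each other term is a product along a cycle of length $2j$ in the bipartite graph of cases and columns. Every cycle occurs $2j$ times with the same coefficient, so the variance is $\approx2j\alpha^j\operatorname{tr}A^j$.

In a higher moment, each edge must occur at least twice. A connected union of cycles of total length $2l$ then has at most $l$ distinct edges and at most $l$ vertices, while its weight is $O(p^{-l})$. It contributes in the limit only if it consists of two copies of one cycle. The moments are therefore asymptotically normal. For variables in fixed Wiener chaoses with converging covariances, marginal normal limits imply a joint normal limit (Peccati and Tudor 2005). Different chaoses are uncorrelated.

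The $M_j$ are thus asymptotically independent and normal, with variances $2j\alpha^j\operatorname{tr}A^j$ and with means $\operatorname{tr}N^j$ given by (B.1). The theorem follows.

### B.2 A Second Moment Bound

Let $\nu$ be the joint law, under the alternative, of $\mathcal D$ and two posterior draws $B^1,B^2$. Superscripts $a=1,2$ label the draws, and $\bar a=3-a$.

**Lemma B.1.** Assume (C1)–(C3), (3.1), and $\alpha\|A\|<1$. For every $\delta>0$ there are events $\mathcal G$ such that

$$\liminf\nu(\mathcal G)\ge1-\delta,\qquad \limsup E_\nu(\Lambda1_{\mathcal G})\le e^{\sigma^2}.$$

*Proof. Step 1: Coordinates.* Take as reference measure a standard normal $X$, counting measure for the responses, and independent uniform $B^1,B^2$. The measure $\Lambda\,d\nu$ has density

$$\prod_{i,a}f(y_i|z_i^a)\big/L_0(\mathcal D),$$

where $L_0$ is the null likelihood integrated over $B_1$.

Let $R=B_2^{1\prime}B_2^2$, and define

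$$F^1=(B_2^2-B_2^1R)(I-R'R)^{-1/2},\qquad F^2=(B_2^1-B_2^2R')(I-RR')^{-1/2}.$$

Then $F=(B_2^1,F^1)$ is an orthonormal basis of the span of $B_2^1$ and $B_2^2$. Write

$$B_1^a=F^ac^a+\tilde B^a(I-c^{a\prime}c^a)^{1/2},$$

where $\tilde B^a$ is a $k$-frame orthogonal to $F$. Under the reference measure, $R$, $c^1$, and $c^2$ are independent, and the $\tilde B^a$ are independent uniform frames in the complement of $F$.

An $r\times r'$ corner $c$ of a uniform orthogonal matrix of large order $p'$ has density proportional to $\det(I-c'c)^{(p'-r-r'-1)/2}$ (Eaton 1989, chap. 7). Put $\theta=(R,c^1,c^2)$. It follows that $\sqrt p\,\theta$ has a density bounded by $C\exp\{-(1-C/p)|\cdot|^2/2\}$, which converges locally uniformly to the standard normal density.

Let $\mathcal D^\circ$ be the data with the $2m$ coordinates along $F$ deleted. Put

$$\tilde s_i^a=\tilde B^{a\prime}\mathbf x_i,\qquad \mathcal L=L_0(\mathcal D)/L_0(\mathcal D^\circ),$$

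the denominator being the null likelihood in dimension $p-2m$. We have

$$s_i^a=c^{a\prime}v_i^a+(I-c^{a\prime}c^a)^{1/2}\tilde s_i^a,$$

where $v_i^1=(I-R'R)^{-1/2}(w_i^2-R'w_i^1)$ and $v_i^2$ is defined symmetrically. Let $k_R$ be the density of two standard normal vectors with cross-covariance $R$, relative to independence. Regrouping the factors gives the exact identity

$$E_\nu(\Lambda1_{\mathcal G})=E_\theta E^\circ E_w\{\mathcal N1_{\mathcal G}/\mathcal L\},\tag{B.2}$$

where

$$\mathcal N=\prod_i\mathcal N_i,\qquad \mathcal N_i=k_R(w_i^1,w_i^2)\prod_a\frac{f(y_i|s_i^a,w_i^a)}{f(y_i|\tilde s_i^a,w_i^a)}.$$

Under $E^\circ$, the data $\mathcal D^\circ$ are *null* data and $\tilde B^1,\tilde B^2$ are draws from their posterior. Under $E_w$, the $w_i^a$ are independent, each with the law of $w$ given $(y,s)=(y_i,\tilde s_i^a)$. They have mean 0, and their densities are at most a constant times the normal density.

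*Step 2: An expansion.* For bounded vectors $g_i$ and $m\times k$ matrices $\mu=(\mu^1,\mu^2)$, put

$$\varphi_i=E_w\Big\{\mathcal N_i\exp\Big(-\sum_aw_i^{\bar a\prime}\mu^ag_i\Big)\Big\}.$$

Let $T_i^a$, $\gamma_i^a$, and $D_i^a$ be the values at $(y_i,\tilde s_i^a)$ of $E(ww'-I|y,s)$, $\nabla\log f_0$, and $\nabla^2f_0/f_0$. For small $\theta$ and $\mu$, Taylor's formula gives

$$\begin{aligned}2(\varphi_i-1)={}&\operatorname{tr}(R'T_i^1RT_i^2)-\sum_a\gamma_i^{a\prime}c^{a\prime}c^a\tilde s_i^a\\&+\sum_a\operatorname{tr}\big[(I+T_i^{\bar a})(c^aD_i^ac^{a\prime}-2c^a\gamma_i^ag_i'\mu^{a\prime}+\mu^ag_ig_i'\mu^{a\prime})\big]\\&+O\{(|\theta|+|\mu|)^3(1+|\tilde s_i^1|^2+|\tilde s_i^2|^2)\}.\end{aligned}\tag{B.3}$$

Indeed, every other term of order one or two contains as a factor the normal integral of $wf$ or of $w\nabla_sf'$. Both vanish by (C2). For the remainder, expand first in the displacement $\{(I-c'c)^{1/2}-I\}\tilde s$, to first order, and then in the remaining variables.

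Take $g_i=\bar g_i$, the posterior mean of $\gamma$ given $\mathcal D^\circ$. In the limiting model, the two draws are independent given $(y,\omega)$. The conditional means of $T^a$, $\gamma^a$, and $D^a$ are $T$, $g$, and $\nabla g+gg'$, and $E(\gamma s')=0$. By Lemmas A.1 and A.3, the quadratic form in (B.3), summed over $i$ and divided by $p$, converges in probability to

$$Q(\theta,\mu)=\alpha E\operatorname{tr}(R'TRT)+\sum_a\{Q_1(c^a)+Q_2(c^a-\mu^a)\},\tag{B.4}$$

where

$$Q_1(c)=\alpha E\operatorname{tr}\{(I+T)c\,\nabla g\,c'\},\qquad Q_2(c)=\alpha E\operatorname{tr}\{(I+T)c\,gg'c'\}.$$

Write $c=\tilde c(I-q)^{1/2}$. Since $I-\alpha E\nabla g=(I-q)^{-1}$,

$$|c|^2-Q_1(c)=|\tilde c|^2-\alpha E\operatorname{tr}(\tilde c'T\tilde cT_0).$$

The trace of $\{E(T\otimes T_0)\}^j$ is the mean of a product of two traces. The Cauchy–Schwarz inequality, with even $j\to\infty$, therefore gives

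$$\|E(T\otimes T_0)\|^2\le\|A\|\,\|E(T_0\otimes T_0)\|.$$

By Lemma 2.1(c), $\alpha\|E(T\otimes T_0)\|<1$. Hence, for some $\kappa>0$,

$$Q\{\theta,(c^1,c^2)\}\le(1-4\kappa)|\theta|^2.\tag{B.5}$$

*Step 3: The event $\mathcal G$.* Let $g_i^\circ$ be the rows of $G^{t_*}$ in the unperturbed run on $\mathcal D^\circ$. Let $\mathcal G$ require that

1. $\|X\|\le C\sqrt p$ and $|\theta|\le\varepsilon_p$, where $\varepsilon_p\to0$ slowly;
2. $|\sum_iw_i^ag_i^{\circ\prime}|\le L\sqrt p$ for $a=1,2$;
3. with $g_i=g_i^\circ$ and $\mu^a=c^a$, the quadratic form in (B.3), summed over $i$, is at most $(1-3\kappa)p|\theta|^2$ for all values of $\theta$.

We check these under $\nu$. Lemma A.3 gives $B^{1\prime}B^2\to q\oplus0$. Hence $\theta\to0$, and the first requirement holds with probability tending to 1.

Each pair $(\mathcal D,B^a)$ has the law of $(\mathcal D,B)$. By Lemma A.4, the run on $X$ satisfies $|B_2^{a\prime}X'G^t|=O_p(\sqrt p)$ for both $a$. Since $R\to0$, it satisfies $|F'X'G^t|=O_p(\sqrt p)$. A second application of Lemma A.4 gives the second requirement for large $L$. It also gives $\sum_i|g_i^\circ-g_i^{t_*}|^2=O_p(1)$.

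Finally, Lemmas A.1 and A.3 give the limit (B.4) under $\nu$, with $s_i^a$ and the posterior means given $\mathcal D$. Since $\sum_i|s_i^a-\tilde s_i^a|^2=o_p(n)$, (A.3) gives the third requirement for large $t_*$. Choosing first $t_*$ and then $L$, we obtain $\liminf\nu(\mathcal G)\ge1-\delta$.

*Step 4: Large values of $\sqrt p\,\theta$.* Let $\langle\cdot\rangle^\circ$ be the null posterior mean given $\mathcal D^\circ$. Let $c$ be a $2m\times k$ corner of a uniform orthogonal matrix of order $p$. Then

$$\mathcal L=E_c\Big\langle\prod_i\frac{f_0\{y_i|c'F'\mathbf x_i+(I-c'c)^{1/2}\tilde s_i\}}{f_0(y_i|\tilde s_i)}\Big\rangle^\circ.\tag{B.6}$$

If $\|X\|\le C\sqrt p$ and $|c|\le p^{-1/2}$, the logarithm of the product is a linear function of $c$ plus $O(1)$. The distribution of $c$ is symmetric, so $\mathcal L\ge1/C$ on $\mathcal G$.

By the second requirement, inserting the exponential factor of Step 2, with $\mu^a=c^a$ and $g_i=g_i^\circ$, costs at most $\exp(2L\sqrt p|\theta|)$. The third requirement involves only $\mathcal D^\circ$ and the $\tilde B^a$. Using $\varphi_i\le e^{\varphi_i-1}$, we find for large $p$ that

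$$E_w\{\mathcal N1_{\mathcal G}/\mathcal L\}\le C\exp\{2L\sqrt p|\theta|+(1-2\kappa)p|\theta|^2/2\}.$$

Compare this with the density bound of Step 1. The part of (B.2) in which one of $|R|,|c^1|,|c^2|$ exceeds $M/\sqrt p$ tends to 0 as $M\to\infty$, uniformly for large $p$.

*Step 5: The denominator.* Now fix $M$ and a value $\bar\theta=\sqrt p\,\theta=(\bar R,\bar c^1,\bar c^2)$ in the remaining region. We work under $E^\circ E_w$. Put

$$\eta^a=p^{-1/2}\sum_iw_i^a\bar g_i',\qquad \tau(\eta)=\int_{|c|\le M}\exp\{\operatorname{tr}(c'\eta)+Q_1(c)/2\}\,\phi(c)\,dc,$$

where $\phi$ is the standard normal density on $m\times k$ matrices. By symmetry, $\tau\ge\tau(0)>0$. We claim that

$$\mathcal L\ge\tau(\eta^1)\tau(\eta^2)-o_p(1).\tag{B.7}$$

In (B.6), restrict the two blocks $c_1,c_2$ of $\sqrt p\,c$ to norm at most $M$. Recall that $F'\mathbf x_i=(w_i^1,v_i^1)$. For a further posterior draw, with scores $\gamma_i$, Taylor's formula and Lemma A.1 show that the logarithm of the product is

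$$\sum_a\Big[\operatorname{tr}\{c_a'(\eta^a+u^a)\}+\frac\alpha2E\operatorname{tr}\{(I+T)c_a\,E(\nabla\gamma|y,\omega)\,c_a'\}\Big]+o_p(1),$$

uniformly in $c_1,c_2$. Here $u^a=p^{-1/2}\sum_iw_i^a(\gamma_i-\bar g_i)'$.

Apply the central limit theorem to the $w_i^a$, and use Lemma A.1 for the covariances. The matrices $u^1,u^2$ are asymptotically independent and normal, with

$$\operatorname{var}\operatorname{tr}(c'u^a)=\alpha E\operatorname{tr}\{(I+T)c\operatorname{cov}(\gamma|y,\omega)c'\}.$$

The same calculation shows that their values at two further draws are asymptotically independent. Hence the *posterior* distribution of $(u^1,u^2)$ converges in probability to this normal law. The $\eta^a$ are bounded in probability. Fatou's lemma and the identity

$$E(\nabla\gamma|y,\omega)+\operatorname{cov}(\gamma|y,\omega)=\nabla g$$

now give (B.7).

*Step 6: The cancellation.* Restrict to $\|X^\circ\|\le C\sqrt p$, as $\mathcal G$ allows. Both $E_w\mathcal N_i-1$ and $\operatorname{var}_w\mathcal N_i$ are $O\{(1+|\tilde s_i^1|^2+|\tilde s_i^2|^2)/p\}$. Hence $E_w\mathcal N^2\le C$. Since $1_{\mathcal G}/\mathcal L$ is bounded, (B.7) lets us replace it in an upper bound by $1/\{\tau(\eta^1)\tau(\eta^2)\}$, with error $o(1)$.

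By (B.3) and (B.4), for every fixed $\mu$,

$$E_w\Big[\mathcal N\exp\Big\{-\sum_a\operatorname{tr}(\mu^{a\prime}\eta^{\bar a})\Big\}\Big]\to\exp\{Q(\bar\theta,\mu)/2\}$$

in probability. Let $\pi$ be the centered normal law on $m\times k$ matrices with $\operatorname{var}\operatorname{tr}(c'\eta)=Q_2(c)$. By convergence of Laplace transforms, the law of $(\eta^1,\eta^2)$ weighted by $\mathcal N$ converges weakly, in probability, to

$$\exp\{\alpha E\operatorname{tr}(\bar R'T\bar RT)/2\}\prod_a\exp\{\operatorname{tr}(\bar c^{a\prime}\eta^{\bar a})+Q_1(\bar c^a)/2\}\,\pi(d\eta^{\bar a}).$$

Integrate the bounded continuous function $1/\{\tau(\eta^1)\tau(\eta^2)\}$ against this measure. Then integrate over $\bar\theta$, using dominated convergence. The integral over $|\bar c^a|\le M$ produces $\tau(\eta^{\bar a})$, which cancels the denominator. What remains is at most

$$\int\exp\{\alpha E\operatorname{tr}(\bar R'T\bar RT)/2\}\,\phi(\bar R)\,d\bar R=\det(I-\alpha A)^{-1/2}=e^{\sigma^2},$$

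where $\phi$ is now the standard normal density on $m\times m$ matrices. Letting $M\to\infty$ and using Step 4 completes the proof. ∎

### B.3 Proof of Theorem 3.1

If $\sigma=\infty$, the assertion follows from Theorem 4.1. Suppose $\sigma<\infty$. Since $\delta$ is arbitrary in Lemma B.1, under the alternative

$$\limsup E\min(\Lambda,t)\le e^{\sigma^2}\qquad\text{for every }t.\tag{B.8}$$

Thus $\Lambda$ is tight under the alternative, and so uniformly integrable under the null.

Take any subsequence along which $\Lambda$ has a limit $\Lambda_\infty$ in distribution under the null. For fixed $d$, pass to a further subsequence along which $(\Lambda,S_d)$ has a limit $(\Lambda_\infty,S)$. The limit under the alternative is this law weighted by $\Lambda_\infty$. By (B.8), $E\Lambda_\infty^2\le e^{\sigma^2}$.

Put $Y=\exp(S-\sigma_d^2/2)$. Theorem 4.1 gives $EY^2=E(\Lambda_\infty Y)=e^{\sigma_d^2}$. Therefore

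$$E(\Lambda_\infty-Y)^2\le e^{\sigma^2}-e^{\sigma_d^2}.$$

Letting $d\to\infty$ shows that $\log\Lambda_\infty\sim N(-\sigma^2/2,\sigma^2)$. Weighting by $\Lambda_\infty$ gives the limit under the alternative, and the Neyman–Pearson lemma gives (3.2). ∎

## REFERENCES

Banerjee, D., and Ma, Z. (2022), "Optimal Signal Detection in Some Spiked Random Matrix Models: Likelihood Ratio Tests and Linear Spectral Statistics," *The Annals of Statistics*, 50.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. (2019), "Optimal Errors and Phase Transitions in High-Dimensional Generalized Linear Models," *Proceedings of the National Academy of Sciences*, 116.

Bolthausen, E. (2014), "An Iterative Construction of Solutions of the TAP Equations for the Sherrington–Kirkpatrick Model," *Communications in Mathematical Physics*, 325.

Coja-Oghlan, A., Efthymiou, C., Jaafari, N., Kang, M., and Kapetanopoulos, T. (2018), "Charting the Replica Symmetric Phase," *Communications in Mathematical Physics*, 359.

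Cook, R. D. (1998), "Principal Hessian Directions Revisited," *Journal of the American Statistical Association*, 93.

Damian, A., Lee, J. D., and Bruna, J. (2025), "The Generative Leap: Sharp Sample Complexity for Efficiently Learning Gaussian Multi-Index Models," arXiv:2506.05500.

Eaton, M. L. (1989), *Group Invariance Applications in Statistics*, Hayward, CA: Institute of Mathematical Statistics.

El Alaoui, A., Krzakala, F., and Jordan, M. (2020), "Fundamental Limits of Detection in the Spiked Wigner Model," *The Annals of Statistics*, 48.

Janson, S. (1995), "Random Regular Graphs: Asymptotic Distributions and Contiguity," *Combinatorics, Probability and Computing*, 4.

Javanmard, A., and Montanari, A. (2013), "State Evolution for General Approximate Message Passing Algorithms, With Applications to Spatial Coupling," *Information and Inference*, 2.

Johnstone, I. M., and Onatski, A. (2020), "Testing in High-Dimensional Spiked Models," *The Annals of Statistics*, 48.

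Li, K. C. (1991), "Sliced Inverse Regression for Dimension Reduction," *Journal of the American Statistical Association*, 86.

——— (1992), "On Principal Hessian Directions for Data Visualization and Dimension Reduction: Another Application of Stein's Lemma," *Journal of the American Statistical Association*, 87.

Lin, Q., Zhao, Z., and Liu, J. S. (2018), "Global Testing Under Sparse Alternatives for Single Index Models," arXiv:1805.01820.

Mondelli, M., and Montanari, A. (2019), "Fundamental Limits of Weak Recovery With Applications to Phase Retrieval," *Foundations of Computational Mathematics*, 19.

Onatski, A., Moreira, M. J., and Hallin, M. (2013), "Asymptotic Power of Sphericity Tests for High-Dimensional Data," *The Annals of Statistics*, 41.

Payaró, M., and Palomar, D. P. (2009), "Hessian and Concavity of Mutual Information, Differential Entropy, and Entropy Power in Linear Vector Gaussian Channels," *IEEE Transactions on Information Theory*, 55.

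Peccati, G., and Tudor, C. A. (2005), "Gaussian Limits for Vector-Valued Multiple Stochastic Integrals," in *Séminaire de Probabilités XXXVIII*, Berlin: Springer.

Rangan, S. (2011), "Generalized Approximate Message Passing for Estimation With Random Linear Mixing," in *Proceedings of the IEEE International Symposium on Information Theory*.

Skeja, A., Gutiérrez Espinoza, D., Skerman, F., and Wein, A. S. (2026), "Sharp Low-Degree Thresholds for Planted-vs-Planted Testing," arXiv:2606.05266.

Talagrand, M. (2011), *Mean Field Models for Spin Glasses, Volume I*, Berlin: Springer.

Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B., and Krzakala, F. (2024), "Fundamental Computational Limits of Weak Learnability in High-Dimensional Multi-Index Models," arXiv:2405.15480.
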